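# Expiry Costs Two Dimensions: Minimax Regret of Job Recommendation with Smooth Rewards under a Twist Condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Job postings are published, filled and withdrawn while a recommender is still learning their value. This paper determines how these changes affect the minimax regret over $T$ rounds. The mean reward is $\beta$-Hölder, $\beta\ge2$, on a user–item space of dimension $d$, and satisfies the twist condition of matching theory in $s\ge3$ item coordinates. Let $D=d-s$. Up to logarithmic factors, the minimax regret is $T^{(D'+\beta)/(D'+2\beta)}$, where $D'=D$ for a fixed catalog or a polynomially large one that expires in random order, $D'=D+2$ when postings expire in an arbitrary order, and $D'=d$ under unrestricted turnover. Expiry therefore costs exactly two dimensions, however many features the items have. If every posting lives at least $L\le T$ rounds, the rate is $T\min\{L^{-\beta/(2\beta+D+2)},T^{-\beta/(2\beta+d)}\}$. One tree-based algorithm attains these rates without knowing $s$ or $L$. Finally, let $\beta=2$, and let $T$ jobs each be filled once by i.i.d. users from a known distribution. The minimax regret against the best assignment in hindsight then has $D'=D$.

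**INDEX TERMS** Contextual bandits, expiring items, job recommendation, minimax regret, optimal transport.

## I. INTRODUCTION

### A. MOTIVATION

A film can be recommended indefinitely, but a vacancy disappears once it is filled. Chen et al. [1] identify this as a central difficulty of recommendation in professional networks. They argue that records of expired items should be kept, and they observe experimentally that expiring half of the catalog at random does little harm. However, their regret bound $\tilde O(T^{(d+1)/(d+2)})$, stated under Lipschitz-type assumptions, does not depend on whether anything expires.

Three questions remain. First, how much harder does expiry make learning, and does its order matter? Second, when are old records needed? Third, since a hire takes a job away from later users, how well can a learner compete with the best overall assignment?

Smoothness alone does not answer the first question. Its hardest instances have nearly constant rewards, for which a fixed catalog is already as hard as a changing one. Labor markets have more structure, because different jobs reward different skills. The standard formal version is the *twist*, or generalized Spence–Mirrlees, condition: the marginal returns to a worker's features determine the job (cf. [2]). We answer the three questions under a quantitative form of this condition.

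### B. RELATED WORKS

Adaptive partitions for bandits were developed in [3], [4]. Contextual zooming [5] allows changing sets of arms and bounds regret by the dimension of the near-optimal context–arm pairs. It does not say how that dimension responds to expiry. Sleeping and mortal bandits [6], [7] model availability without features.

For higher smoothness, Liu et al. [8] obtain $\tilde O(T^{(d+\beta)/(d+2\beta)})$ by running linear bandits in bins. On the user–item space, their method gives the baseline $D'=d$. Local polynomials are combined with adaptive partitions in [9], and our algorithm is of this type. Smooth contextual bandits have also been studied with finitely many arms [10] and with losses that are convex in the arm [11]. We assume neither.

That a single optimal transport plan is concentrated on a low-dimensional set goes back to Minty [12] and to McCann, Pass and Warren [13]. A version for near-optimal pairs appears in [14]. Our fixed-catalog bound is a consequence of this idea. The closest precedent we know for nested sets is the bound of Ambrus et al. [15] on convex layer numbers, which uses the fact that a spherical cap of width $h$ has depth about $h^2$.

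For online assignment with known rewards, the rule of simulating future users is due to Chen, Kanoria, Kumar and Zhang [16]; see also [17]. Transport with unknown costs is studied for parametric semidiscrete models in [18], and for a learner that plays a whole coupling in each round in [19]. In neither is an item consumed.

### C. CONTRIBUTION

Under the smoothness and twist assumptions of Section II, with $s\ge3$ for the lower bounds, this paper makes the following contributions:

- We show that the pairs that are ever near-optimal for a nested family of catalogs have covering dimension at most $D+2$. This is sharp even for the inner-product reward.
- We determine the minimax regret, up to logarithms, for fixed catalogs, random expiry of polynomially many postings, and every minimum lifetime $L\le T$.
- We find the lifetime below which a recommender loses by discarding its records once per lifetime.
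- For $\beta=2$ and a known user distribution, we determine the minimax regret of assigning $T$ jobs to $T$ users, up to logarithms.

Section II formulates the problem. Section III gives the algorithm and upper bounds, Section IV gives the lower bounds, and Section V concludes.

## II. PROBLEM FORMULATION

**User:** In round $t=1,\dots,T$, a user arrives with context $c_t\in\mathcal C=[0,1]^{d_C}$.

**Item:** Each posting has a feature vector in $\mathcal X=[0,1]^{d_I}$. The postings available in round $t$ form a finite nonempty catalog $A_t$. We put $d=d_C+d_I$.

**Recommender:** It observes $c_t$ and $A_t$, selects $x_t\in A_t$, and receives a reward $r_t\in[0,1]$. The conditional mean of the reward is $f(y_t)$, where $y_t=(c_t,x_t)$ and $f$ is unknown.

**Assumption 1 (Smoothness).** Let $\beta\ge2$ and $\ell=\lceil\beta\rceil-1$. The partial derivatives of $f$ of orders $1,\dots,\ell$ are bounded by $B$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $B$.

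**Assumption 2 (Twist).** Let $0\le s\le\min\{d_C,d_I\}$ and $k=d_I-s$. Write $x=(x',x'')\in[0,1]^s\times[0,1]^k$. For some $\lambda>0$ and all $c,x',\tilde x',x''$,
$$|\nabla_cf(c,x',x'')-\nabla_cf(c,\tilde x',x'')|\ge\lambda|x'-\tilde x'|.$$

For example, Assumption 2 holds for $c^\top Wx+f_1(c)+f_2(x)$ when the first $s$ columns of $W$ are independent. It survives any perturbation with sufficiently small mixed second derivatives. It requires no concavity, margin or unique best item.

We consider four scenarios.

- **(F) Fixed.** The catalog never changes.
- **(R) Random expiry.** A fixed set of $N$ postings expires in uniformly random order, at arbitrary times or never. Nothing is added.
- **(L) Lifetime $L\in\{1,\dots,T\}$.** Each posting is available during an interval of at least $L$ rounds, which may extend outside $[1,T]$. Thus $L=1$ permits arbitrary catalogs, and $L=T$ includes catalogs that only shrink or only grow.
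- **(H) Hiring.** There are initially $T$ jobs, and the selected job is removed after each round. Contexts are i.i.d. from a distribution $\mu$ that the learner can sample.

In the first three scenarios, contexts and catalog changes may depend on the past, subject to these restrictions.

**Definition 1 (Regret).** In (F), (R) and (L),
$$R(T)=\sum_t\Big(\max_{x\in A_t}f(c_t,x)-f(y_t)\Big).$$
In (H), $R(T)=\mathrm{OPT}-\sum_tf(y_t)$, where $\mathrm{OPT}$ is the largest total mean reward of a perfect matching between $c_1,\dots,c_T$ and the $T$ jobs.

Throughout, we write
$$D=d-s=d_C+k,\qquad \rho_{D'}(n)=n^{-\beta/(2\beta+D')}.$$
Constants $C$ depend only on $\beta,d,B,\lambda$, and tildes hide powers of $\log T$.

## III. PROPOSED ALGORITHM

### A. ALGORITHM DESCRIPTION

The Local Polynomial Tree algorithm (LPT) keeps a tree of dyadic cubes whose leaves partition $\mathcal C\times\mathcal X$. A cube $Q$ of depth $j$ has side $h_j=2^{-j}$ and center $y_Q$.

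*1) Fit a Local Model:* Let $\pi_Q(y)\in[-1,1]^q$ list the monomials of degree at most $\ell$ in $(y-y_Q)/h_j$. By Taylor's theorem, we can fix $H=H(\beta,d,B)\ge1$ such that $f$ and $\nabla f$ are $H$-Lipschitz and each $Q$ has a vector $\theta_Q$ with
$$|\theta_Q|\le H,\qquad |f-\theta_Q^\top\pi_Q|\le Hh_j^\beta\ \text{ on }Q.\tag{1}$$
Round $t$ *belongs to* the leaf that contains $y_t$ at that time. Each leaf stores $V_Q=I+\sum\pi_Q(y_t)\pi_Q(y_t)^\top$ and $S_Q=\sum r_t\pi_Q(y_t)$, summed over its own rounds.

*2) Score the Pairs:* Let $\alpha=2H+\sqrt{(q+d+1)\ln(4T)}$. For $y$ in a leaf $Q$, the score $U_t(y)$ is
$$\pi_Q(y)^\top V_Q^{-1}S_Q+\alpha\|\pi_Q(y)\|_{V_Q^{-1}}+Hh_j^\beta,$$
clipped to $[0,1]$.

*3) Select an Item:* In (F), (R) and (L), LPT maximizes $U_t(c_t,x)$ over $A_t$.

In (H), it applies the rule of [16] to the scores. With $n$ jobs left, it draws $n-1$ users from $\mu$ and inserts $c_t$ at a uniformly random position in their list. It computes a perfect matching of maximum total score, breaking ties without reference to that position, and gives $c_t$ its partner.

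*4) Expand the Leaf:* A leaf of depth $j$ is split once it has $\lceil h_j^{-2\beta}\rceil$ rounds.

> **Algorithm 1** LPT
>
> **Require:** $T,\beta,B$. **Initialize:** the tree contains only the root.
>
> For $t=1,\dots,T$:
> 1. Observe $c_t$ and $A_t$, select $x_t$ by step 3, and receive $r_t$.
> 2. Update $V_Q$ and $S_Q$ for the leaf $Q$ containing $y_t$.
> 3. If $Q$ has reached its threshold, give it $2^d$ children with no data.

### B. ALGORITHM ANALYSIS

We first reduce regret to counting cubes. This part uses standard tools and needs only Assumption 1.

**Lemma 1.** *Let $\Gamma=2\alpha\sqrt{2q\ln(1+T)}+3H$. With probability at least $1-1/T$, we have $U_t\ge f$ for all $t$, and every cube $Q$ with $n_Q$ rounds satisfies*
$$\sum_{t\text{ belonging to }Q}(U_t-f)(y_t)\le\Gamma\sqrt{n_Q}.$$

*Proof.* We use [20, Theorem 1 and Lemma 11]. Let $\pi_t$ be predictable vectors, let $V_t=I+\sum_{i\le t}\pi_i\pi_i^\top$, and let $\xi_t=r_t-f(y_t)$. With probability at least $1-\delta$, for all $t$,
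$$\Big\|\sum_{i\le t}\xi_i\pi_i\Big\|_{V_t^{-1}}^2\le\tfrac14\ln\det V_t+\tfrac12\ln\tfrac1\delta .$$
Moreover, $\sum_{i\le t}\min\{1,\|\pi_i\|^2_{V_{i-1}^{-1}}\}\le2\ln\det V_t$ always holds.

Only depths with $2^j\le2T$ can occur, so there are at most $(4T)^d$ possible cubes. Apply the first bound to each, with $\pi_t=0$ outside its rounds and $\delta=T^{-1}(4T)^{-d}$. Since $\det V_Q\le(1+T)^q$, the noise term has $V_Q^{-1}$-norm at most $\alpha-2H$.

A current leaf has fewer than $h_j^{-2\beta}$ rounds. Its approximation errors $\zeta_i$ from (1) therefore satisfy $\|\sum\zeta_i\pi_i\|_{V_Q^{-1}}\le(\sum\zeta_i^2)^{1/2}\le H$. Also $\|\theta_Q\|_{V_Q^{-1}}\le H$. Hence $\|V_Q^{-1}S_Q-\theta_Q\|_{V_Q}\le\alpha$, which gives
$$0\le U_t-f\le2\alpha\min\{1,\|\pi_Q\|_{V_Q^{-1}}\}+2Hh_j^\beta .$$
Sum over the rounds of $Q$, using Cauchy–Schwarz and $n_Q\le2h_j^{-2\beta}$. □

**Lemma 2.** *Let $\Lambda=2^{d+\beta+2}\Gamma=O(\log T)$, and let $g_1,\dots,g_T$ be bounded nonnegative random variables. Let $Z_j$ count the cubes of depth $j$ that contain some $y_t$ with $g_t\le\Lambda h_j^\beta$. If $\mathbb EZ_j\le\kappa h_j^{-D'}$ for all $j$, where $\kappa\ge1$ and $D'\ge0$, then*
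$$\mathbb E\sum_t(U_t-f)(y_t)\le\tfrac12\,\mathbb E\sum_tg_t+C\Lambda T\rho_{D'}(T/\kappa).$$

*Proof.* The root and the failure event of Lemma 1 contribute at most 2. Charge the contribution of every other cube to its parent. A split cube of depth $j$ is charged at most
$$2^d\Gamma\sqrt2\,h_{j+1}^{-\beta}\le\tfrac12\Lambda h_j^{-\beta},$$
and it has at least $h_j^{-2\beta}$ rounds of its own.

Fix $J\ge0$. If $g_t>\Lambda h_j^\beta$ in all those rounds, the charge is at most half the sum of their $g_t$. If $j\ge J$, the charge is at most $\frac12\Lambda h_J^\beta$ per round. Every other split cube is counted by some $Z_j$ with $j<J$. Each round belongs to one cube, so the total charge is at most
$$\tfrac12\sum_tg_t+\tfrac12\Lambda\Big(Th_J^\beta+\sum_{j<J}Z_jh_j^{-\beta}\Big).$$
Take expectations, and choose the least $J$ with $h_J\le(\kappa/T)^{1/(2\beta+D')}$. □

We now count the near-optimal cubes. The best item of a fixed user can jump when one posting expires, so we do not follow a fixed user. We instead fix the Minty coordinate $\nabla_cf(c,x)+2Hc$. At a fixed value of this coordinate, a move of size $h$ uses up about $h^2$ of a bounded potential.

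Give the items prices $\psi(x)$, which are zero except in the proof of Theorem 3. Call $(c,x)$ *$\epsilon$-optimal for $A$* if $x\in A$ and $f(c,x)-\psi(x)$ is within $\epsilon$ of its maximum over $A$. For $z\in\mathbb R^{d_C}$, define
$$G_x(c)=f(c,x)-\psi(x)+H|c|^2-\langle z,c\rangle,\qquad \Phi_A=\max_{x\in A}G_x .$$
These functions are $H$-strongly convex. Let $u_A(z)$ be the minimum of $\Phi_A$ on $\mathcal C$, and let $\gamma_A(z)$ be its minimizer. Then
$$\Phi_A(c)\ge u_A(z)+\tfrac H2|c-\gamma_A(z)|^2.\tag{2}$$

**Lemma 3.** *Fix $z$.*

*(a) If $(c,x)$ is $\Lambda h^2$-optimal for $A$ and $|\nabla_cf(c,x)+2Hc-z|\le h$, then $|c-\gamma_A(z)|\le2\sqrt\Lambda\,h$.*

*(b) If $\emptyset\ne A'\subseteq A$, then $|\gamma_A(z)-\gamma_{A'}(z)|^2\le2(u_A(z)-u_{A'}(z))$.*

*(c) If $|A|\ge2$, there are at most $d_C+1$ postings whose individual removal changes $\gamma_A(z)$.*

*Proof.* (a) Put $\gamma=\gamma_A(z)$ and $\Delta=|c-\gamma|$. Since $|\nabla G_x(c)|\le h$, strong convexity, near-optimality and (2) give
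$$u_A\ge G_x(\gamma)\ge G_x(c)-h\Delta+\tfrac H2\Delta^2\ge u_A+H\Delta^2-h\Delta-\Lambda h^2 .$$
Thus $\Delta^2\le h\Delta+\Lambda h^2$, and the claim follows from $\Lambda\ge1$.

(b) We have $u_A=\Phi_A(\gamma_A)\ge\Phi_{A'}(\gamma_A)$. Apply (2) to $A'$.

(c) The convex sets $\{c\in\mathcal C:G_x(c)<u_A\}$, $x\in A$, have empty intersection. By Helly's theorem, so do at most $d_C+1$ of them. Removing any other posting leaves $u_A$ unchanged, and hence leaves $\gamma_A$ unchanged by (b). □

**Theorem 1 (Dimension of the near-optimal pairs).** *Let Assumptions 1 and 2 hold, and let $h=2^{-j}$. For a family $\mathcal A$ of catalogs, let $\mathcal N$ count the cubes of side $h$ that contain a $\Lambda h^2$-optimal pair for some $A\in\mathcal A$.*

*(a) For one catalog with arbitrary prices, $\mathcal N\le C\Lambda^{d_C/2}h^{-D}$.*

*(b) For a nested family with zero prices, $\mathcal N\le C\Lambda^{d_C/2}h^{-D-2}$.*

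*(c) For the family obtained by removing $N$ postings in uniformly random order, $\mathbb E\mathcal N\le C\Lambda^{d_C/2}h^{-D}\ln(eN)$.*

*Proof.* Take an $h$-net $\mathcal Z$ of the bounded range of $\nabla_cf(c,x)+2Hc$, with $|\mathcal Z|\le Ch^{-d_C}$. For $z\in\mathcal Z$, cover $\{\gamma_A(z):A\in\mathcal A\}$ by the least possible number $n_z$ of balls of radius $h$.

Classify each near-optimal pair $(c,x)$, with its catalog $A$, by four labels:

- a net point $z$ within $h$ of $\nabla_cf(c,x)+2Hc$;
- a covering ball that contains $\gamma_A(z)$;
- the cube of side $h$ containing $c$;
- the cube of side $h$ containing $x''$.

Given the first two labels, Lemma 3(a) leaves $C\Lambda^{d_C/2}$ choices for the third. There are $h^{-k}$ choices for the fourth.

Within a class, each of $c$, $x''$ and $\nabla_cf(c,x)$ varies by at most $Ch$. By Assumption 2 and the Lipschitz continuity of $\nabla f$, so does $x'$. A class therefore meets at most $C$ cubes, and
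$$\mathcal N\le C\Lambda^{d_C/2}h^{-k}\sum_{z\in\mathcal Z}n_z .$$

In (a), $n_z=1$.

In (b), the numbers $u_A(z)$ lie in an interval of length 1, because $0\le f\le1$. Cut it into pieces of length $h^2/2$. By Lemma 3(b), the minimizers belonging to one piece lie within $h$ of each other. Hence $n_z\le2h^{-2}$.

In (c), we use backwards analysis [21]. Given the $n$ remaining postings, the next to expire is uniform among them. By Lemma 3(c), its removal changes the minimizer with probability at most $(d_C+1)/n$. Hence $\mathbb En_z\le(d_C+1)\ln(eN)$. □

**Theorem 2.** *Under Assumptions 1 and 2, LPT satisfies*
$$\mathbb ER(T)=\begin{cases}\tilde O\big(T\rho_D(T)\big)&\text{in (F)},\\ \tilde O\big(T\rho_D(T)\ln(eN)\big)&\text{in (R)},\\ \tilde O\big(T\min\{\rho_{D+2}(L),\rho_d(T)\}\big)&\text{in (L)}.\end{cases}$$

*Proof.* Let $g_t$ be the regret in round $t$. On the event of Lemma 1, $g_t\le(U_t-f)(y_t)$. Lemma 2 then gives $\mathbb ER(T)\le C\Lambda T\rho_{D'}(T/\kappa)$ whenever $\mathbb EZ_j\le\kappa h_j^{-D'}$. Since $h_j^\beta\le h_j^2$, parts (a) and (c) of Theorem 1 settle (F) and (R).

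For (L), the trivial bound $Z_j\le h_j^{-d}$ gives the second term. For the first, cut time into $\lceil T/L\rceil$ windows of at most $L$ rounds. A posting that is available during a window is available in its first or its last round. Within the window, $A_t$ is therefore the union of a shrinking set and a growing set. A pair that is near-optimal for $A_t$ is near-optimal for whichever set contains its item. Applying Theorem 1(b) to these $2\lceil T/L\rceil$ nested families gives $D'=D+2$ and $\kappa=\tilde O(T/L)$. □

We turn to hiring. Let $\nu$ be the empirical distribution of the $T$ jobs, and let $\mathcal W(\mu,\nu)$ be the maximum of $\int f$ over couplings of $\mu$ and $\nu$. Kantorovich duality states that $\mathcal W(\mu,\nu)$ is the minimum of $\int\phi\,d\mu+\int\psi\,d\nu$ subject to $\phi(c)+\psi(x)\ge f(c,x)$. The next lemma is a crude form of known estimates for empirical transport [22].

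**Lemma 4.** *Let $\mu_n$ be the empirical distribution of $n$ independent users, and $\nu_n$ that of $n$ jobs drawn without replacement. Then*
$$\mathbb E\mathcal W(\mu_n,\nu_n)\ge\mathcal W(\mu,\nu)-Cn^{-2/(D+3)}.$$

*Proof.* Take optimal dual prices $\psi_0$ for $(\mu_n,\nu_n)$, and define
$$\phi(c)=\max_{x\in\operatorname{supp}\nu_n}\big(f(c,x)-\psi_0(x)\big),\qquad\psi(x)=\max_{c\in\mathcal C}\big(f(c,x)-\phi(c)\big).$$
This pair is feasible everywhere and optimal for $(\mu_n,\nu_n)$. Hence
$$\mathcal W(\mu,\nu)-\mathcal W(\mu_n,\nu_n)\le\int\phi\,d(\mu-\mu_n)+\int\psi\,d(\nu-\nu_n).$$

Both functions are $H$-Lipschitz, become convex after adding $\frac H2|\cdot|^2$, and have at most $D$ variables. By Bronshtein's theorem [23], such functions, modulo constants, have uniform $u$-nets of logarithmic size at most $Cu^{-D/2}$.

Hoeffding's inequality holds with or without replacement [24]. Both empirical processes thus have sub-Gaussian increments in the metric $C\|\cdot\|_\infty/\sqrt n$. Dudley's bound [25, Theorem 5.22] shows that their expected suprema are at most
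$$C\Big(u_0+n^{-1/2}\int_{u_0}^Cu^{-D/4}\,du\Big)\le C\big(u_0+n^{-1/2}u_0^{-(D-1)/4}\big).$$
Take $u_0=n^{-2/(D+3)}$. □

**Theorem 3.** *Under Assumptions 1 and 2 with $\beta=2$, LPT satisfies $\mathbb ER(T)=\tilde O(T^{(D+2)/(D+4)})$ in (H).*

*Proof.* Take an optimal dual pair $(\phi,\psi)$ for $(\mu,\nu)$ with $\phi(c)=\max_{x\in A_1}(f(c,x)-\psi(x))$. Put $g_t=\phi(c_t)+\psi(x_t)-f(y_t)\ge0$. Every job is used exactly once, so
$$R(T)\le\sum_tg_t,\qquad\mathbb E\sum_tg_t=T\mathcal W(\mu,\nu)-\mathbb E\sum_tf(y_t).$$

Given the past, the list in step 3 is i.i.d. from $\mu$, and the position of $c_t$ is uniform and independent of the list. This has two consequences. First, the selected job is uniform among those left, so the $n$ remaining jobs form a uniformly random subset. Second, the expected score of $y_t$ is the expected average score of the computed matching. Since $U_t\ge f$ with probability at least $1-1/T$,
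$$\mathbb EU_t(y_t)\ge\mathbb E\mathcal W(\mu_n,\nu_n)-1/T.$$
Summing and applying Lemma 4 gives
$$\mathbb E\sum_tg_t\le\mathbb E\sum_t(U_t-f)(y_t)+CT^{1-2/(D+3)}.$$
The last term is of lower order than the claimed bound. Apply Lemma 2, bounding $Z_j$ by Theorem 1(a) for the single catalog $A_1$ with prices $\psi$. □

## IV. LOWER BOUNDS AND COMPARISON

### A. DESCRIPTION OF THE HARD INSTANCES

We work on $[-8,8]^d$, since rescaling to the unit cube changes only constants. Let $h=2^{-J}$ and $\mathcal G=\{0,h,\dots,1-h\}$. Let $c'$ denote the first $s$ coordinates of $c$.

Fix a smooth function $\chi$ with $0\le\chi\le1=\chi(0)$, supported in $(-\frac18,\frac18)^d$. Let $\mathcal P$ be a set of points that are at least $h/4$ apart in the maximum norm. Rewards are Bernoulli with mean
$$f(y)=\tfrac12+a\langle c',x'\rangle+\epsilon\sum_{e\in\mathcal P}\omega_e\,\chi\Big(\frac{y-e}h\Big),\qquad\epsilon=\eta h^\beta,\tag{3}$$
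where the $\omega_e$ are independent Bernoulli variables with mean $p\le1/16$. Call $e$ *active* if $\omega_e=1$.

The bumps have disjoint supports. Their sum has $\beta$-Hölder norm at most $C\eta$ and a $C\eta$-Lipschitz gradient. Choose $a$ small, and then $\eta\le\min\{a/8,1/800\}$ small, in terms of $\beta,d,B$. Then $\frac14\le f\le\frac34$, Assumption 1 holds, and Assumption 2 holds with some $\lambda_0=\lambda_0(\beta,d,B)>0$. **All lower bounds below assume $\lambda\le\lambda_0$ and sufficiently large $T$.**

Contexts, posting schedules and initial job sets will be independent of $\omega$. The next lemma is a variant of the change-of-measure argument in [26].

**Lemma 5.** *Let $Y_e$ be functions of the observed history with $0\le Y_e\le\bar Y_e$, where $\bar Y_e$ depends only on the contexts. Then every learner satisfies*
$$\mathbb E\sum_e\omega_eY_e\le\tfrac1{15}\,\mathbb E\sum_eY_e+2p\epsilon\Big(T\sum_e\mathbb E\bar Y_e^2\Big)^{1/2}.$$

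*Proof.* Condition on the contexts. Let $N_e$ count the selections in the support of bump $e$, so that $\sum_eN_e\le T$. Let $\mathbb P_i$ be the joint law of the history and the other bits given $\omega_e=i$.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{16}3\epsilon^2\mathbb E_0N_e$, and $\mathbb E_0N_e\le\frac{16}{15}\mathbb EN_e$. By Pinsker's inequality,
$$\mathbb E[\omega_eY_e]=p\,\mathbb E_1Y_e\le p\,\mathbb E_0Y_e+2p\epsilon\bar Y_e\sqrt{\mathbb EN_e}.$$
Here $p\,\mathbb E_0Y_e\le\frac p{1-p}\mathbb EY_e\le\frac1{15}\mathbb EY_e$. Sum over $e$, apply Cauchy–Schwarz, and average over the contexts by Jensen's inequality. □

To match Theorem 1(b), a user's best item must visit nearly $h^{-2}$ different cubes as the catalog shrinks. Lemma 3(b) suggests that it should move like planar Brownian motion, with the lost value playing the role of time. This must happen for most users at once. We achieve it with a random Weierstrass-type series, analyzed as in [27], whose frequencies in the level are the squares of its frequencies in the context.

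For $v\in\mathbb R^2$ and $\tau\in[0,1)$, define
$$F_\tau(v)=\frac{|v|^2}2-\tau+\frac1{8(J+1)}\sum_{i=1}^2\sum_{j=0}^J4^{-j}\big[\xi_{ij}\cos(2^jv_i+4^j\tau)+\xi'_{ij}\sin(2^jv_i+4^j\tau)\big],$$
where all $\xi_{ij},\xi'_{ij}$ are independent and uniform on $[-1,1]$.

**Lemma 6.** *We always have $\nabla^2F_\tau\succeq\frac12I$ and $\partial_\tau F_\tau\le-\frac12$. If $\Delta=|\tau-\tau'|\ge h^2$, then for every $v$,*
$$\mathbb P\big(\|\nabla F_\tau(v)-\nabla F_{\tau'}(v)\|_\infty\le h\big)\le64^2(J+1)^2h^2/\Delta .$$

*Proof.* The series contributes a diagonal matrix to the Hessian, with entries of size at most $\frac14$. It contributes at most $\frac12$ to $\partial_\tau F_\tau$. This proves the first two claims.

Choose $j\in\{0,\dots,J\}$ with $\frac14<4^j\Delta\le1$. Between $\tau$ and $\tau'$, the phase $2^jv_i+4^j\tau$ changes by $4^j\Delta$, so its sine or its cosine changes by more than $\frac18$. In coordinate $i$ of the gradient difference, one of $\xi_{ij},\xi'_{ij}$ thus has a coefficient of size at least
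$$\frac{2^{-j}}{64(J+1)}\ge\frac{\sqrt\Delta}{64(J+1)}.$$
Conditioning on the other variables, that coordinate lies in $[-h,h]$ with probability at most $64(J+1)h/\sqrt\Delta$. The two coordinates are independent. □

### B. RESULTS AND ANALYSIS

#### 1) Impact of expiry and turnover

**Theorem 4.** *Let $3\le s\le\min\{d_C,d_I\}$. For every learner, there are instances satisfying Assumptions 1 and 2 with*
$$\mathbb ER(T)=\begin{cases}\Omega\big(T\rho_D(T)\big)&\text{in (F), and in (R) with at most }T\text{ postings},\\ \tilde\Omega\big(T\min\{\rho_{D+2}(L),\rho_d(T)\}\big)&\text{in (L)}.\end{cases}$$
*The contexts are i.i.d., and the posting schedule may be announced in advance. For $L=T$, the catalog only shrinks.*

*Proof.* The instance has $M$ generations of postings, each with $m$ levels $\tau\in\{0,1/m,\dots,(m-1)/m\}$.

*Parameters.* For (F), take $M=m=1$, and let $h$ be the largest power of two not exceeding $T^{-1/(2\beta+D)}$. For (L), let $h$ be the largest power of two not exceeding
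$$\min\{L^{-1/(2\beta+D+2)},T^{-1/(2\beta+d)}\}/\ln T,$$
and take $m=\lfloor h^{-2}/J^4\rfloor$ and $M=\min\{\lceil T/(4L)\rceil,h^{2-s}\}$. In both cases,
$$Th^{2\beta+D}\le Mm\le T/4.\tag{4}$$
For (L), the first inequality holds because $Lh^{2\beta+D+2}$ and $Th^{2\beta+d}$ are at most $(\ln T)^{-6}$, while $J=O(\ln T)$. The second holds because $Mm\le h^{-s}$, $s\le D$, and $h\ge T^{-1/(2\beta+D+2)}/(2\ln T)$.

*Users and postings.* Contexts are uniform on the $h^{-d_C}$ points
$$c=(\sigma v,\sigma,\bar c),\qquad v\in\mathcal G^2,\quad\sigma\in1+\mathcal G,\quad\bar c\in\mathcal G^{d_C-3}.$$
These points are at least $h$ apart in the maximum norm.

Give each generation $b$ an independent uniform shift $\zeta_b\in[0,1]^s$. For every $(b,\tau,v)$, create the $K=2h^{-k}$ postings
$$x'=\big(w,\ F_\tau(v)-\langle v,w\rangle,\ 0,\dots,0\big)+\zeta_b,\qquad w=\nabla F_\tau(v)\pm(h/8,0),\qquad x''\in\mathcal G^k .$$
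Their *anchor* is the vector $x'$ obtained with $w=\nabla F_\tau(v)$. Each posting's $x'$ is within $h/8$ of the anchor in the maximum norm.

A *site* is a triple $(c,b,\tau)$. Its *options* are the $K$ postings for $(b,\tau,v)$, where $v$ is determined by $c$. There are $n=h^{-d_C}Mm$ sites.

*Separation.* Call a site *isolated* if its anchor is more than $h$ away, in the maximum norm, from the anchor of every other site with the same $c$. Use Lemma 6 within a generation, and the independent shifts between generations. In (L), a site fails to be isolated with probability at most
$$CJ^2h^2\sum_{i=1}^{m-1}\frac mi+Mm(2h)^s=O(1/J).$$
In (F), every site is isolated. We can therefore fix the series and shifts so that at least half of the sites are isolated.

Let $\mathcal P$ consist of the pairs $(c,x)$ in which $x$ is an option of an isolated site of $c$. These pairs are at least $h/4$ apart. Use the reward (3) with $p=1/(8K)$.

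*Schedule.* Divide time into $M$ blocks of length $T_0=\lfloor T/M\rfloor$. Generation $b$ is posted at the start of block $b$. The block ends with $m$ phases of length $\lfloor T_0/(2m)\rfloor$, one for each level in increasing order. Each level expires at the end of its phase, except that the very last one remains. By (4), the phases occupy at least $T/8$ rounds.

If $M\ge2$, then $M\le T/(2L)$, so every posting lives at least $T_0/2\ge L$ rounds. If $M=1$, publish the postings $L$ rounds before the start; the catalog then only shrinks. If also $m=1$, the catalog is fixed and has $2h^{-k-2}\le T$ postings. This is also an instance of (R).

*Best items.* Consider the user $c=(\sigma v,\sigma,\bar c)$ in phase $(b,\tau)$. An available posting was created for some $(b,\tau',\tilde v)$ with $\tau'\ge\tau$, and it satisfies
$$\langle c',x'\rangle=\langle c',\zeta_b\rangle+\sigma\big[F_{\tau'}(\tilde v)+\langle v-\tilde v,w\rangle\big].$$
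For the options of the current site, the bracket equals $F_\tau(v)$. For every other available posting, Lemma 6 bounds it by
$$F_\tau(v)-\tfrac12(\tau'-\tau)-\tfrac14|v-\tilde v|^2+\tfrac h8|v-\tilde v|\le F_\tau(v)-h^2/8 .$$
Thus the $K$ options tie before the bumps are added. Since $\epsilon\le ah^2/8$, no other posting exceeds their common value even after the bumps are added.

*Regret.* Let $T'$ count the phase rounds whose site is isolated, so that $\mathbb ET'\ge T/16$. Such a site has an active option with probability at least $Kp(1-p)^{K-1}\ge7/64$. In that event, the learner loses at least $\epsilon$ unless it selects an active option.

Let $Y_e$ count the selections of $e$ during its own phase, and let $\bar Y_e$ count the rounds at its site. Then $\sum_eY_e\le T'$. The variable $\bar Y_e$ is binomial with mean at most $T/n$, so $\sum_e\mathbb E\bar Y_e^2\le K(T^2/n+T)$. Lemma 5 gives
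$$\frac{\mathbb ER(T)}\epsilon\ge\Big(\frac7{64}-\frac1{15}\Big)\frac T{16}-\frac{\epsilon T}4\Big(\sqrt{\frac T{Kn}}+1\Big).$$
By (4), $\epsilon\sqrt{T/(Kn)}\le\eta$. The right side is therefore at least $T/400-\eta T\ge T/800$. Hence some $\omega$ has expected regret at least $\eta h^\beta T/800$. □

#### 2) Value of old records

Call a learner *restarted* if it erases all its data after every $L$ rounds.

**Corollary 1.** *Under the conditions of Theorem 4, and for sufficiently large $L$, the minimax regret of restarted learners in (L) is $\tilde\Theta(T\rho_{D+2}(L))$. Restarting is thus optimal up to logarithms when*
$$L\ge L^*=T^{(2\beta+D+2)/(2\beta+d)},$$
*and it loses a power of $T$ when $L$ is smaller than $L^*$ by a power of $T$.*

*Proof.* For the upper bound, apply Theorem 2 with horizon $L$ in each window. For the lower bound, run the shrinking instance of Theorem 4, with horizon $L$ and the same $\omega$, in every odd window. Publish its postings one window early. At least $T/(4L)$ odd windows are complete. Averaged over $\omega$, the learner incurs regret $\tilde\Omega(L\rho_{D+2}(L))$ in each. □

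#### 3) Impact of hiring

**Theorem 5.** *Let $\beta=2$ and $2\le s\le\min\{d_C,d_I\}$. For every learner in (H), some instance satisfying Assumptions 1 and 2 has $\mathbb ER(T)=\Omega(T^{(D+2)/(D+4)})$.*

*Proof.* Let $h$ be the largest power of two not exceeding $T^{-1/(D+4)}$, and let $\mathbf e_1,\mathbf e_2$ be the first two unit vectors of $\mathbb R^s$. For each $v\in\mathcal G^s$, take

- the $n_1=2h^{s-d_C}$ user types in $\{v\pm\frac h8\mathbf e_1\}\times\mathcal G^{d_C-s}$;
- the $n_2=2h^{-k}$ job types in $\{v\pm\frac h8\mathbf e_2\}\times\mathcal G^k$.

Let $\mu$ be uniform on all user types, and spread the $T$ jobs as evenly as possible over all job types. Let $\mathcal P$ contain the $4h^{-D}$ user–job pairs that share a value of $v$. Use (3) with $p=1/(8n)$, where $n=\min\{n_1,n_2\}$.

Adding a function of $c$ alone or of $x$ alone to the objective does not change the regret. We may therefore measure values by
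$$f-\tfrac12-\tfrac a2\big(|c'|^2+|x'|^2\big)+\tfrac{a}{64}h^2 .$$
This equals $\epsilon\omega_e$ at $e\in\mathcal P$ and is nonpositive at every other pair of types.

Cut each $n_1\times n_2$ table of pairs into $n\times n$ blocks. In a block, the expected number of active entries that are alone in their row and column is $n^2p(1-p)^{2n-2}\ge3n/32$. Extend these entries to a perfect matching of the block. Equal mass on all these matchings gives a coupling with uniform marginals and expected value at least $3\epsilon/32$.

The distribution $\nu$ is within $2h^{-D}/T$ of uniform in total variation. Lemma 4, with sample size $T$, therefore gives
$$\mathbb E\,\mathrm{OPT}\ge\tfrac3{32}\epsilon T-O\big(h^{-D}+T^{1-2/(D+3)}\big)=\big(\tfrac3{32}-o(1)\big)\epsilon T .$$

Let $Y_e$ count the selections of $e$. Let $\bar Y_e$ be the number of arrivals of its user type if $n_1\ge n_2$, and the number of copies of its job type otherwise. In both cases, $\mathbb E\bar Y_e^2\le4(Tn/|\mathcal P|)^2$. Since $\epsilon\sqrt{T/|\mathcal P|}\le\eta$, Lemma 5 bounds the learner's expected value by $(\frac1{15}+\eta)\epsilon T$. The difference is $\Omega(\epsilon T)$. □

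### C. THEORETICAL COMPARISON

Table 1 collects the results. Its last column takes the dimensions used in the main experiment of [1], namely $d_C=10$ and $d_I=8$, with $s=8$ and $\beta=2$. Smoothness alone gives only the rate in the last row.

**TABLE 1: Minimax regret up to logarithms, under Assumptions 1 and 2 with $s\ge3$**

| Catalog | Regret | Example |
|---|---|---|
| Fixed | $T\rho_D(T)$ | $T^{6/7}$ |
| Random expiry, polynomially many postings | $T\rho_D(T)$ | $T^{6/7}$ |
| Hiring ($\beta=2$, assignment benchmark) | $T\rho_D(T)$ | $T^{6/7}$ |
| Expiry in arbitrary order | $T\rho_{D+2}(T)$ | $T^{7/8}$ |
| Lifetime at least $L$ | $T\min\{\rho_{D+2}(L),\rho_d(T)\}$ | $\min\{TL^{-1/8},T^{10/11}\}$ |
| Unrestricted turnover | $T\rho_d(T)$ | $T^{10/11}$ |

## V. CONCLUSION

For rewards with smoothness $\beta\ge2$ that are twisted in $s\ge3$ item coordinates, those coordinates drop out of the regret exponent of a fixed catalog. Expiry in an arbitrary order restores exactly two of them, and rapid turnover restores them all. Random expiry of polynomially many postings restores none. Neither does hiring in scenario (H) when $\beta=2$.

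These assumptions are stronger than those of [1]. Our constants may grow exponentially with $d$, and we have not addressed the running time of item selection. The analysis leaves open the case $\beta<2$, the exact cost of expiry for $s\in\{1,2\}$, and hiring for $\beta>2$ or an unknown user distribution.

## REFERENCES

[1] W. Chen, P. Zhou, S. Dong, S. Gong, M. Hu, K. Wang, and D. Wu, "Tree-based contextual learning for online job or candidate recommendation with big data support in professional social networks," *IEEE Access*, 2018.

[2] I. Lindenlaub, "Sorting multidimensional types: Theory and application," *Rev. Econ. Stud.*, 2017.

[3] R. Kleinberg, A. Slivkins, and E. Upfal, "Multi-armed bandits in metric spaces," *STOC*, 2008.

[4] M. G. Azar, A. Lazaric, and E. Brunskill, "Online stochastic optimization under correlated bandit feedback," *ICML*, 2014.

[5] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, 2014.

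[6] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma, "Regret bounds for sleeping experts and bandits," *Mach. Learn.*, 2010.

[7] D. Chakrabarti, R. Kumar, F. Radlinski, and E. Upfal, "Mortal multi-armed bandits," *NIPS*, 2008.

[8] Y. Liu, Y. Wang, and A. Singh, "Smooth bandit optimization: Generalization to Hölder space," *AISTATS*, 2021.

[9] S. Shekhar and T. Javidi, "Multi-scale zero-order optimization of smooth functions in an RKHS," arXiv preprint, 2020.

[10] Y. Hu, N. Kallus, and X. Mao, "Smooth contextual bandits: Bridging the parametric and non-differentiable regret regimes," arXiv:1909.02553.

[11] A. Akhavan, K. Lounici, M. Pontil, and A. B. Tsybakov, "A conversion theorem and minimax optimality for continuum contextual bandits," arXiv preprint, 2024.

[12] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, 1962.

[13] R. J. McCann, B. Pass, and M. Warren, "Rectifiability of optimal transportation plans," *Canad. J. Math.*, 2012.

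[14] G. Carlier, P. Pegon, and L. Tamanini, "Convergence rate of general entropic optimal transport costs," *Calc. Var. Partial Differential Equations*, 2023.

[15] G. Ambrus, P. Nielsen, and C. Wilson, "New estimates for convex layer numbers," *Discrete Math.*, 2021.

[16] Y. Chen, Y. Kanoria, A. Kumar, and W. Zhang, "Feature based dynamic matching," *ACM EC*, 2023.

[17] A. Gupta, G. Guruganesh, B. Peng, and D. Wajc, "Stochastic online metric matching," *ICALP*, 2019.

[18] Y. Zhu and I. O. Ryzhov, "Semidiscrete optimal transport with unknown costs," arXiv:2310.00786.

[19] L. Croissant, "Linear bandits beyond inner product spaces, the case of bandit optimal transport," *ICML*, 2026.

[20] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NIPS*, 2011.

[21] R. Seidel, "Backwards analysis of randomized geometric algorithms," in *New Trends in Discrete and Computational Geometry*, Springer, 1993.

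[22] T. Manole and J. Niles-Weed, "Sharp convergence rates for empirical optimal transport with smooth costs," *Ann. Appl. Probab.*, 2024.

[23] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Math. J.*, 1976.

[24] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[25] M. J. Wainwright, *High-Dimensional Statistics*, Cambridge University Press, 2019.

[26] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[27] B. R. Hunt, "The Hausdorff dimension of graphs of Weierstrass functions," *Proc. Amer. Math. Soc.*, 1998.
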